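\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathscr{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{L^{0-1}_{\cD}}

\begin{document}

\title{Provable Generalization of Recurrent Neural Networks:\\ From Almost Polynomial to Polynomial in the Input Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wide ReLU recurrent neural networks (RNNs) trained by SGD are known to learn additive and $N$-variable functions of a sequence of length $L$. The known sample bounds are only almost polynomial in $L$, because the exponent of $L$ grows with the degree of the target. We keep the network and the algorithm of Wang, Shen, Hu and Cao, and replace their frozen Gaussian input matrix by a row-sparse random matrix with the same mean and covariance. For unit-norm tokens we prove the following.
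\begin{enumerate}
\item[(1)] The exponent of $L$ is bounded independently of the degree. A sum of $L$ analytic functions of single tokens is learned from $\widetilde O(L^2)$ samples. For fixed $N$, a function of $N$ tokens at arbitrary distances is learned from $\widetilde O(L^{N+1})$ samples.
\item[(2)] The exponent $N+1$ is optimal within a family of input matrices that contains both choices. Moreover, the Gaussian matrix has to be given up: with it, a degree-$p$ polynomial of a single token can require $\Omega(L^{p+1})$ samples.
\end{enumerate}
\end{abstract}

\section{Introduction}
An Elman RNN reads a sequence of tokens $x=(X_1,\dots,X_L)$ and computes
\begin{equation}\label{rnn}
h_l(x)=\phi(Wh_{l-1}(x)+AX_l),\qquad f(W,x)=B^Th_L(x),
\end{equation}
where $\phi(z)=\max(z,0)$. A basic question is how many samples SGD needs, as a function of $L$, to train this network from a random initialization. For networks of large width, the following is known.
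\begin{itemize}
\item \emph{The training error can be made arbitrarily small at polynomial width \cite{als}.}
\item \emph{If the tokens are scaled down by a small factor $\epsilon_x$, then sums of functions of single tokens are learnable \cite{al}. So are functions $\psi(\langle\beta,x\rangle)$ of the whole sequence \cite{pg}, at a cost governed by the Taylor series of $\psi$ at radius $O(1/\epsilon_x)$, a polynomial in $L$.}
\item \emph{Wang, Shen, Hu and Cao \cite{wang} use an input scale that does not depend on the target. They prove a $0$--$1$ error bound $\widetilde O(\Cx^2/n)$ for additive and $N$-variable targets. Their complexity $\Cx$ evaluates the Taylor series at a radius of order $\sqrt L$.}
\end{itemize}
These results leave two problems open.
\begin{itemize}
\item First, a term of degree $p$ costs at least $L^p$ samples in each of the generalization bounds, even if it involves one token only. For $\psi(z)=\arctan(z/2)$ the complexity series diverges once $L$ is large.
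\item Second, the $N$-variable bound of \cite{wang} is exponential in $N$ or in the distance $l_0$ between the first and the last relevant token. No lower bound shows which costs are unavoidable.
\end{itemize}
We therefore ask whether a randomly initialized RNN can learn these classes with a {\bf fixed power of $L$}, and what the best power is.

\medskip\noindent{\bf Our Result.} The answer depends on the law of the frozen matrix $A$, and is not determined by its covariance.

\begin{theo}[Informal]
There is a row-sparse law for $A$, independent of the target and with the covariance used in \cite{wang}, under which SGD learns the additive class from $\widetilde O(L^2)$ samples and the $N$-variable class from $\widetilde O(L^{N+1})$ samples. The hidden constants involve the Taylor series only at radius $\sqrt{1+L^{-2}}$. No scale law in the sense of Section \ref{main} improves the exponent $N+1$. Under the Gaussian law no fixed exponent suffices, even for $N=1$.
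\end{theo}

The table compares the squared complexities, which control the numbers of samples and steps. The functions $\psi$ are fixed and $L$ grows.
\begin{center}
\begin{tabular}{lcc}
\hline
Target & \cite{wang} & This paper\\
\hline
Additive, $L$ terms of degree $p$ & $L^{p+9}$ & $L^2\log L$\\
Additive, $L$ terms with $\psi=\sin$ & $e^{\Theta(\sqrt L)}$ & $L^2\log L$\\
Additive, $L$ terms with $\psi(z)=\arctan(z/2)$ & $\infty$ & $L^2\log L$\\
$N$ variables, $N$ fixed, degree $p\ge N$ & $\Omega(L^{p+7})$ & $L^{N+1}$\\
$N=L$ variables, degree $p$ & $e^{\Omega(L)}$ & $L$\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Contribution.}
\begin{itemize}
\item \emph{We prove a generalization bound for power series in all the tokens. The exponent of $L$ counts the {\bf tokens that interact} in a term, whatever its degree. The bound allows label noise. Without noise, the width needs to be only polylogarithmic in the sample size.}
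\item \emph{We prove lower bounds on the $0$--$1$ error of the trained finite-width network. They show that our exponent is sharp, and that the dependence on the degree in \cite{wang} is a property of its initialization.}
\item \emph{Technically, we bound every Taylor coefficient of the tangent kernel from below. The main observation is that a few strongly driven neurons write all powers of a token into the hidden state, where they survive $L$ steps up to a constant factor.}
\end{itemize}

\noindent{\bf Notation.} The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in the lower bounds. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The symbol $\widetilde O$ hides logarithms. For a power series $P$ in $t=(t_1,\dots,t_L)$, $[t^a]P$ is the coefficient of $t^a=\prod_lt_l^{a_l}$. We write $P\succeq Q$ if $P-Q$ has nonnegative coefficients.

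\section{Preliminaries}
Throughout, $L\ge2$, the tokens $X_l\in\R^d$ have norm one (see Remark \ref{norms}), and
\[q=1+L^{-2}.\]

\subsection{Function Complexity}
For a vector $a$ of $L$ nonnegative integers, let $|a|=\sum_la_l$. Let $s(a)$ be the number of its nonzero entries and $l(a)$ the position of the last one. Put $x^{\otimes a}=X_1^{\otimes a_1}\otimes\dots\otimes X_L^{\otimes a_L}$. We consider targets
\begin{equation}\label{series}
F(x)=\sum_a\langle T_a,x^{\otimes a}\rangle
\end{equation}
with tensor coefficients $T_a$, and define
\begin{equation}\label{complexity}
\begin{aligned}
\Cx(F)^2&=1+T_0^2+\sum_{a\ne0}\omega_a\|T_a\|_F^2,\\
\omega_a&=\frac{L}{L+1-l(a)}\Big(\frac{C_1L}{s(a)}\Big)^{s(a)}q^{|a|}\prod_{l:\,a_l>0}a_l^4.
\end{aligned}
\end{equation}
Here $C_1\ge1$ is the absolute constant supplied by Theorem \ref{coef}. Note that $\Cx(F+G)\le\Cx(F)+\Cx(G)$.

\subsection{Concept Class}
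The two classes of \cite{wang} are special cases of (\ref{series}). All vectors $\beta$ below have norm at most one.

\medskip\noindent{\bf Additive Concept Class.}
\begin{equation}\label{add}
F^*(x)=\sum_{l=1}^L\sum_r\psi_{l,r}(\beta_{l,r}^TX_l),\qquad\psi_{l,r}(z)=\sum_{p\ge0}c_{l,r,p}z^p.
\end{equation}
{\bf $N$-variable Concept Class.} This class consists of sums of functions
\begin{equation}\label{nvar}
F^*(x)=\psi\big(\langle\beta,[X_{l_1},\dots,X_{l_N}]\rangle/\sqrt N\big),\qquad\psi(z)=\sum_{p\ge0}c_pz^p,
\end{equation}
with $l_1<\dots<l_N$.

\begin{pro}\label{classes}
For (\ref{add}),
\[
\Cx(F^*)^2\le1+CL^2\log L\cdot\max_l\Big[\sum_r\Big(|c_{l,r,0}|+\sum_{p\ge1}p^2q^{p/2}|c_{l,r,p}|\Big)\Big]^2.
\]
For (\ref{nvar}), with $N_p=\min(N,p)$,
\[
\Cx(F^*)^2\le1+c_0^2+L\sum_{p\ge1}\Big(\frac{CL}N\Big)^{N_p}\Big(\frac p{N_p}\Big)^{4N_p}q^pc_p^2.
\]
\end{pro}
The second bound does not involve the distances between the positions. The proof is in Appendix \ref{app:complexity}.

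\subsection{Results on Positive Definite Functions}
For two inputs $x,x'$, put $t_l=\langle X_l,X_l'\rangle$, so that $t^a=\langle x^{\otimes a},x'^{\otimes a}\rangle$. The next standard fact is used in the same way in \cite{arora,dfs,wang}.

\begin{pro}\label{rkhs}
Let $H(x,x')=\sum_aH_at^a$ with $H_a\ge0$ and $\sum_aH_a<\infty$. Then $H$ is positive definite. In its reproducing kernel Hilbert space $\cH$, the function (\ref{series}) satisfies $\|F\|_\cH^2\le\sum_a\|T_a\|_F^2/H_a$.
\end{pro}
Indeed, $(\sqrt{H_a}\,x^{\otimes a})_a$ is a feature map for $H$, and $F$ is its inner product with $(T_a/\sqrt{H_a})_a$.

We also use the dual functions of the ReLU and its derivative \cite{dfs}. For standard Gaussians $g,g'$ with correlation $\rho$,
\begin{align*}
\Gamma(\rho)&=2\E\,\phi(g)\phi(g')=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}\pi,\\
\Sigma(\rho)&=2\PP(g>0,g'>0)=1-\frac{\arccos\rho}\pi=\Gamma'(\rho).
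\end{align*}
Both have nonnegative Taylor coefficients that sum to one. Moreover, $\Gamma(\rho)\ge\rho$ and $1-\Sigma(\rho)\le\sqrt{(1-\rho)/2}$.

\section{Main Results}\label{main}
Let $\cD$ be a distribution of pairs $(x,y)$ with $y=\pm1$. The network is (\ref{rnn}) with width $m$ and $h_0=\phi(M_0)$. The entries of $W^0\in\R^{m\times m}$, $M_0\in\R^m$ and $A^0\in\R^{m\times d}$ are $N(0,2/m)$, those of $B$ are $N(0,1)$, and all are independent.\footnote{The text of \cite{wang} gives $B$ variance $1/m$. Its kernel normalization and its step size $O(1/m)$ correspond to variance one, which we use.} The input matrix is
\[A=\operatorname{diag}(\tau_1,\dots,\tau_m)A^0,\]
where the $\tau_i$ are independent copies of a variable $\tau$, independent of the other weights. We call the law of $\tau$ a \emph{scale law} if
\[0\le\tau\le1,\qquad\E\tau^2=L^{-3}.\]
Under every scale law the entries of $A$ are centered and uncorrelated, with variance $2/(L^3m)$. Write $J=L^2\tau^2$. Two scale laws matter here.
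\begin{itemize}
\item The {\bf Gaussian law} $\tau\equiv L^{-3/2}$ is the one analyzed in \cite{wang}.
\item Under the {\bf sparse law}, $J$ takes values in $\{0,1,\dots,L^2\}$, with
\[\PP(J=j)=\frac1{4Lj^3}\qquad(1\le j<L^2).\]
The mass at $L^2$ is determined by $\E\tau^2=L^{-3}$, and the remaining mass is at zero. Since $\sum_jj^{-2}<2$, we have $\PP(\tau=1)\in[L^{-3}/2,L^{-3}]$ and $\PP(\tau=0)\ge1-1/L$.
\end{itemize}

\noindent{\bf Algorithm 1 (SGD).} For $i=1,\dots,n$, draw a fresh sample $(x_i,y_i)\sim\cD$ and set
\[W^i=W^{i-1}-\eta\nabla_W\ell\big(y_if(W^{i-1},x_i)\big),\qquad\ell(z)=\log(1+e^{-z}).\]
Only $W$ is trained, and gradients use the convention $\phi'(0)=0$. The population error is $\err(W)=\PP_{(x,y)\sim\cD}(yf(W,x)<0)$.

\begin{theo}\label{upper}
Use the sparse law and $\eta=1/(mL)$. Let $F^*$ be of the form (\ref{series}) with $\Cx^*=\Cx(F^*)<\infty$, and let $\nu=\E_\cD(1-yF^*(x))_+$. Let $\delta\in(0,e^{-1}]$ and $\lambda=\log(n/\delta)$. If $m\ge(CL\,\Cx^*\lambda(1+n\nu))^C$, then with probability at least $1-\delta$,
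\begin{equation}\label{bound}
\frac1n\sum_{i=1}^n\err(W^i)\le\frac{C\lambda^2(\Cx^*)^2}n+C\lambda\nu.
\end{equation}
\end{theo}

\begin{rem}
The margin assumption $yF^*(x)\ge1$ of \cite{wang} is the case $\nu=0$. Error $\epsilon$ is then reached with $\widetilde O((\Cx^*)^2/\epsilon)$ samples and steps, and Proposition \ref{classes} gives the table in the introduction. The bounds do not depend on $d$.
\end{rem}

\begin{rem}\label{cont}
The exponent does not rely on analyticity. Suppose that $y\,g(X_{l_1},\dots,X_{l_N})\ge1$ for a fixed continuous function $g$ on a compact set. Take a polynomial $P$ with $|P-g|\le1/2$ there. Then $2P$ has margin one and $\Cx(2P)^2\le C_gL^{N+1}$, with $C_g$ independent of $L$ and of the positions.
\end{rem}

\begin{rem}\label{norms}
The theorem of \cite{wang} is stated for token norms in an interval $[C_{\min},C_{\max}]$. We handle such tokens by a fixed tokenwise map. Its additive class depends only on $X_l/\|X_l\|$, so feeding the normalized tokens gives exactly (\ref{add}). For functions of the raw tokens, divide by $C_{\max}$ and append a coordinate that makes the norm one. Remark \ref{cont} then also covers the normalization by $\max_k\|X_{l_k}\|$ in its $N$-variable class.
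\end{rem}

The lower bounds concern the output of Algorithm 1 itself.

\begin{theo}\label{lower}
Fix an integer $r\ge1$ and consider one of two cases.
\begin{enumerate}
\item[(a)] The scale law is arbitrary, and $N=r$.
\item[(b)] The scale law is Gaussian, and $N=1$.
\end{enumerate}
There are constants $c,C>0$ and a polynomial $\psi$ of degree at most $r$, depending only on $r$ and the case, with the following property. For $L\ge C$ and $d=L^{r+1}$, there are a target (\ref{nvar}) with this $\psi$ and a distribution $\cD$ with $yF^*(x)=1$, such that
\[\E\,\err(W^n)\ge c\]
whenever $n\le cL^{r+1}$, $\bar\eta\ge1$, $0<\eta\le\bar\eta/m$ and $m\ge(C\bar\eta L)^C$.
\end{theo}

\begin{rem}
Part (a) matches the upper bound $\widetilde O(L^{N+1})$. The task in part (b) needs $\Omega(L^{r+1})$ samples under the Gaussian law, whereas $\widetilde O(L^2)$ samples suffice under the sparse law. So the two initializations differ by an arbitrarily large power of $L$.
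\end{rem}

\section{Sketch Proof of the Main Theorem}
This section states the intermediate results. Full proofs are in the supplementary materials.

For a scale law, put $q_l=1+lL^{-3}$ and $K_0=1$, and define
\begin{equation}\label{rec}
\rho_l^\tau=\frac{K_{l-1}+\tau^2t_l}{q_{l-1}+\tau^2},\qquad
K_l=\E_\tau\big[(q_{l-1}+\tau^2)\Gamma(\rho_l^\tau)\big],\qquad
\Sigma_l=\E_\tau\Sigma(\rho_l^\tau).
\end{equation}
The normalized tangent kernel is
\begin{equation}\label{kernel}
H(x,x')=\frac1L\sum_{l=1}^LK_{l-1}\prod_{k=l}^L\Sigma_k=\sum_aH_at^a.
\end{equation}
By induction, these are power series in $t$ with nonnegative coefficients. At $t=(1,\dots,1)$ we have $K_l=q_l$, $\rho_l^\tau=\Sigma_l=1$ and $H\le q$. So all the series converge absolutely on $[-1,1]^L$. Let $\cH$ be the Hilbert space of $H$.

The first two theorems reduce training to a question about $H$.

\begin{theo}\label{width}
Fix a scale law and two inputs $x,x'$, and let $m\ge CL^C$. With probability at least $1-\exp(-m^{0.01})$, the initial hidden states satisfy $|\langle h_L(x),h_L(x')\rangle-K_L|\le m^{-0.05}$, and
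\[\Big|\frac2{mL}\langle\nabla f(W,x),\nabla f(W',x')\rangle-H(x,x')\Big|\le m^{-0.05}\]
for all $W,W'$ within Frobenius distance $m^{-0.49}$ of $W^0$.
\end{theo}

\begin{theo}\label{gen}
Under any scale law, the statement of Theorem \ref{upper} holds for every $F^*\in\cH$ and every number $\Cx^*\ge1$ with $\|F^*\|_\cH\le2\Cx^*$.
\end{theo}

The improvement in $L$ comes from the following estimate.

\begin{theo}\label{coef}
If the absolute constant $C_1$ is large enough, then under the sparse law $H_0\ge1/4$ and $H_a\ge1/\omega_a$ for every $a\ne0$.
\end{theo}

By Proposition \ref{rkhs}, this gives $\|F^*\|_\cH\le2\Cx(F^*)$. Theorem \ref{upper} then follows from Theorem \ref{gen}.

\subsection{Calculation of the Kernel}
\subsubsection{Forward Correlation}
\begin{lem}\label{forward}
Under any scale law, for $t\in[-1,1]^L$ and $1\le k\le l\le L$,
\begin{gather}
\E_\tau(1-\rho_l^\tau)\le\frac2{L^2},\qquad\Sigma_l\ge1-\frac1L,\qquad\prod_{l=1}^L\Sigma_l\ge\frac14,\label{gates}\\
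\frac1{12L^3}\le\frac{\partial K_l}{\partial t_k}\le\frac1{L^3},\qquad
\frac{\sum_{k\le l}(1-t_k)}{12L^3}\le q_l-K_l\le\frac{\sum_{k\le l}(1-t_k)}{L^3}.\label{gap}
\end{gather}
Under the sparse law, with $\kappa(z)=\sum_{b\ge1}b^{-4}(z/q)^b$,
\begin{equation}\label{memory}
K_l-K_l(0)\succeq\frac c{L^3}\sum_{k\le l}\kappa(t_k).
\end{equation}
\end{lem}
In (\ref{memory}), every power of every earlier token carries the same power of $L$.

\subsubsection{Backward Correlation}
The product $\prod_{k\ge l}\Sigma_k$ is the limiting correlation of the backpropagated signals. Each factor evaluates $\Sigma$ mostly within $O(L^{-2})$ of its singularity at one. This magnifies (\ref{memory}) by $L^2$ and produces all powers of the magnified sum.

\begin{lem}\label{backward}
Under the sparse law, for $a\ne0$, $s=s(a)$ and $l\ge l(a)$,
\[[t^a]\Sigma_l\ge\frac{c^ss!}{L^{s+1}}\,q^{-|a|}\prod_{k:\,a_k>0}a_k^{-4}.\]
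\end{lem}

\subsubsection{Sketch Proof of Theorem \ref{coef}}
In each product in (\ref{kernel}), take the monomial $t^a$ from one factor $\Sigma_l$ and constant terms from the others. By (\ref{gates}), the constant terms cost at most a factor $4$. There are $L+1-l(a)$ possible values of $l$, which accounts for the first factor of $\omega_a$.

\section{Discussion}
The intuition for the separation is as follows. Under the Gaussian law, a token perturbs every neuron slightly, and the state records it almost linearly. The nonlinearity then acts on a mixture of all $L$ tokens. Extracting the $p$-th power of one token means selecting that token $p$ times, at a cost of $L$ each time.

Under the sparse law, a fraction of order $L^{-3}$ of the neurons receives the token at full strength. These neurons apply the nonlinearity before the token is mixed with the others, so each token has to be selected only once. They are few enough for (\ref{gates}) to remain true. The intermediate scales $0<\tau<1$ are needed only for the last token, which has no later step to magnify it.

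The proof also differs from \cite{wang} in how it follows a token through time. There, the linear term is multiplied by $\Gamma'(0)=1/2$ at each step, which produces the factor $2^{l_0}$. We expand at the actual constant term of the correlation, where the multiplier is at least $1-1/L$.

\section{Related Work}
{\bf Overparameterized recurrent networks.} The closest works are \cite{wang}, whose model and concept classes we use, and \cite{al,pg}. The latter two allow vector outputs and general convex Lipschitz losses, which we do not treat. Cayci and Eryilmaz \cite{cayci} bound the training error at width logarithmic in the sample size, for diagonal recurrent matrices and smooth activations. Their bounds become exponential in $L$ in the long-memory regime. The neural tangent kernel \cite{jacot} was computed for RNNs in \cite{rntk,yang}. Our proof of Theorem \ref{width} adapts the Gram--Schmidt conditioning, sparse nets and perturbation argument of \cite{als} to rows of unequal scale. The vanishing of backward correlations between different times goes back to \cite{al}.

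\medskip\noindent{\bf Generalization in the kernel regime.} The proof of Theorem \ref{gen} follows the online analysis of \cite{cao}, with the fast rate and polylogarithmic width of \cite{ji,chen}. Deducing learnability from Taylor coefficients of a kernel follows \cite{dfs,arora}. Lower bounds for feedforward tangent kernels appear in \cite{wei,ghorbani}. As in \cite{wei}, our hard distribution hides a few relevant coordinates among many irrelevant ones.

\medskip\noindent{\bf Sparse input weights.} Sparse input connections are familiar in reservoir computing, where they have been studied experimentally \cite{gallicchio}. We know of no earlier proof that they change the exponent of $L$ in the sample complexity.

\section{Conclusion and Future Work}
With a row-sparse input matrix, a ReLU RNN trained by SGD learns additive and $N$-variable targets with a power of $L$ that does not grow with their degree. The exponent $N+1$ is optimal among scale laws, and the Gaussian law admits no degree-independent exponent.

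The width we require is a polynomial of large degree, and we have not tried to reduce it. The lower bounds use a token dimension that grows with $L$, and apply only in the kernel regime. It remains open whether they hold in fixed dimension, and whether training a Gaussian $A$ with large steps can achieve the same gain as sparsity.

\newpage
\appendix
\noindent{\bf\LARGE Supplementary Materials}

\section{Plan of the Proofs}
Appendices \ref{app:prob} and \ref{app:width} prove Theorem \ref{width}, and Appendix \ref{app:gen} deduces Theorem \ref{gen}. Appendices \ref{app:forward}--\ref{app:complexity} concern only the limiting kernel and prove Theorem \ref{coef}. They can be read first. Appendix \ref{app:lower} proves the lower bounds.

\section{Probability Lemmas}\label{app:prob}
We use the following standard facts, all found in \cite{vershynin}, together with Bernstein's inequality.
\begin{itemize}
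\item An $s\times T$ standard Gaussian matrix has norm at most $\sqrt s+\sqrt T+u$, except with probability $2e^{-cu^2}$.
\item (Hanson--Wright.) For a standard Gaussian vector $g$,
\[\PP(|g^TMg-\operatorname{tr}M|>u)\le2\exp\big(-c\min(u^2/\|M\|_F^2,\,u/\|M\|)\big).\]
\item (Vapnik--Chervonenkis.) For a class of sets of VC dimension $O(T)$, the frequencies in $m$ independent samples are uniformly within $\epsilon$ of the probabilities, except with probability $m^{CT}e^{-c\epsilon^2m}$.
\item If $n\le cd$, a $d\times n$ matrix with independent uniform unit columns has all singular values in $[1/2,2]$, except with probability $2e^{-cd}$.
\end{itemize}

Let $\zeta=(g,\tau g')\in\R^{T_1}\times\R^{T_2}$, where $g,g'$ are standard Gaussian and $g,g',\tau$ are independent. Put $T=T_1+T_2$. Call $u=(u_1,u_2)$ \emph{admissible} if $1/2\le\|u_1\|\le2$ and $\|u_2\|\le1$. For admissible $u$ we have $\PP(|\zeta\cdot u|\le\theta)\le2\theta$. Let $I_{u,u'}(\zeta)=\one\{\zeta\cdot u>0,\ \zeta\cdot u'>0\}$.

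\begin{lem}\label{lln}
Let $\zeta_1,\dots,\zeta_m$ be independent copies of $\zeta$, with $m\ge\max(C,T)$, and let $m^{-1/4}\le\epsilon\le1$. Except with probability $m^{CT}e^{-c\epsilon^2m}$, all admissible $u,u'$ satisfy
\begin{gather*}
\Big\|\frac2m\sum_iI_{u,u'}(\zeta_i)\zeta_i\zeta_i^T-2\E\,I_{u,u'}(\zeta)\zeta\zeta^T\Big\|\le\epsilon,\\
\#\{i:|\zeta_i\cdot u|\le\epsilon\}\le3\epsilon m.
\end{gather*}
\end{lem}
\begin{proof}
The second claim is the VC inequality for slabs.

For a fixed set $\Omega$ and a unit vector $v$, the variable $\one_\Omega(\zeta)(\zeta\cdot v)^2$ is sub-exponential with an absolute constant. By Bernstein's inequality and a $1/4$-net, the empirical mean of $\one_\Omega\zeta\zeta^T$ is within $\epsilon/4$ of its expectation in norm, except with probability $2\cdot9^Te^{-c\epsilon^2m}$. Apply this to the sets
\[\Omega^\pm=\{\zeta:\ \zeta\cdot u_0>\mp m^{-4}\|\zeta\|,\ \ \zeta\cdot u_0'>\mp m^{-4}\|\zeta\|\},\]
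where $u_0,u_0'$ range over an $m^{-4}$-net of the admissible vectors of size at most $m^{CT}$.

If $u,u'$ are within $m^{-4}$ of $u_0,u_0'$, then $\one_{\Omega^-}\le I_{u,u'}\le\one_{\Omega^+}$. The corresponding empirical and expected matrices are ordered in the same way as quadratic forms. Finally,
\[\PP(\Omega^+\setminus\Omega^-)\le4m^{-2}+\PP(\|\zeta\|>m^2)\le5m^{-2}.\]
By Cauchy--Schwarz, the expected matrices for $\Omega^+$ and $\Omega^-$ differ in norm by at most $C/m\le\epsilon/4$.
\end{proof}

\section{Technical Lemmas for RNN: Proof of Theorem \ref{width}}\label{app:width}
In this appendix $W=W^0$, and $a\lesssim b$ means $a\le CL^Cb$. The hypothesis on $m$ lets us absorb such a factor into any fixed positive power of $m$. Primes refer to the input $x'$. Put
\[
g_l=Wh_{l-1}+AX_l,\qquad D_l=\operatorname{diag}\one\{g_l>0\},\qquad E_{k,l}=D_kW\cdots D_{l+1}W,
\]
with $E_{l,l}=I$. Then
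\begin{equation}\label{grad}
\nabla f(W,x)=\sum_{l=1}^Lb_lh_{l-1}^T,\qquad b_l^T=B^TE_{L,l}D_l.
\end{equation}
We will discard $O(L^2)$ events, each of probability at most $m\exp(-cm^{0.02})$. Their total probability is below $\exp(-m^{0.01})$.

\paragraph{Step 1: adaptive queries.}
Let $\xi\sim N(0,2I/m)$ be an independent auxiliary vector, and let $\bar W=[W,M_0,\xi]$. Regard $\R^m$ as a subspace of $\R^{m+2}$, and denote the last two basis vectors by $e_M,e_\xi$.

Suppose $\bar W$ is applied to $T_1=O(L)$ query vectors, each determined by $A$ and the earlier answers. Orthonormalize the queries in order, taking an arbitrary new direction whenever a query lies in the current span. Given the past, the image of each new direction is $N(0,2I/m)$. So these images form a matrix $\sqrt{2/m}\,G$, where $G$ is standard Gaussian and independent of $A^0$ and the $\tau_i$.

Fix also an orthonormal basis for the span of the at most $2L$ tokens. For $u=(v,X)$, with $v$ in the query span and $X$ in the token span, put $Mu=\bar Wv+AX$ and $D(u)=\operatorname{diag}\one\{Mu>0\}$. In these bases, $(Mu)_i=\sqrt{2/m}\,\zeta_i\cdot u$, with $\zeta_i$ as in Lemma \ref{lln}. On the event of that lemma,
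\begin{equation}\label{master}
\Big|\langle D(u)Mw,D(u')Mw'\rangle-2\E\big[I_{u,u'}(\zeta)(\zeta\cdot w)(\zeta\cdot w')\big]\Big|\le\epsilon\|w\|\|w'\|
\end{equation}
for all admissible $u,u'$ and all $w,w'$ in these spans. The bound is uniform, so the vectors may depend on the weights.

\paragraph{Step 2: the forward pass.}
With $u_0=(e_M,0)$ and $u_l=(h_{l-1},X_l)$, we have $h_l=D(u_l)Mu_l$. Let $\epsilon\le1/(20L)$. By (\ref{master}) and the symmetry of $\zeta$, we have $|\|h_0\|^2-1|\le\epsilon$ and
\[\big|\|h_l\|^2-\|h_{l-1}\|^2-L^{-3}\big|\le5\epsilon\]
whenever $u_l$ is admissible. By induction, all $u_l$ are admissible and $\|h_l\|^2=q_l+O(L\epsilon)$.

Next put
\[S=\langle h_{l-1},h'_{l-1}\rangle+\tau^2t_l,\qquad Q=\sqrt{(\|h_{l-1}\|^2+\tau^2)(\|h_{l-1}'\|^2+\tau^2)}.\]
Then (\ref{master}) gives $\langle h_l,h_l'\rangle=\E_\tau[Q\Gamma(S/Q)]+O(\epsilon)$. On $\{|S|\le Q\}$, both partial derivatives of $Q\Gamma(S/Q)$ lie in $[0,1]$. The error relative to (\ref{rec}) therefore grows by $O(L\epsilon)$ per step. Since $\Sigma$ is $1/2$-H\"older, the choice $\epsilon=m^{-1/4}$ gives
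\begin{equation}\label{fw}
|\langle h_l,h_l'\rangle-K_l|\lesssim m^{-1/4},\qquad|2\E\,I_{u_l,u_l'}(\zeta)-\Sigma_l|\lesssim m^{-1/8}.
\end{equation}
This proves the first claim of the theorem. The second part of Lemma \ref{lln} gives
\begin{equation}\label{small}
\#\{i:|g_{l,i}|\le m^{-3/4}\}\le3m^{3/4}.
\end{equation}

\paragraph{Step 3: products of Jacobians.}
Let $s=\lceil m^{0.98}\rceil$, and let $P_S$ be the projection on a set $S$ of coordinates. We claim that, for all $l\le k$ and $|S|,|S'|\le s$,
\begin{equation}\label{prod}
\|E_{k,l}P_S\|\le4,\qquad\|P_{S'}WE_{k,l}P_S\|\le\frac1{2L},\qquad\|E_{k,l}\|\le Cm^{0.01}.
\end{equation}
Fix $l$ and a unit vector $z$. Query the forward pass, and then the vectors $E_{k,l}z$ in order. Use $\epsilon=1/(20L)$. By (\ref{master}) and symmetry, $\|E_{k+1,l}z\|^2\le(1+\epsilon)\|E_{k,l}z\|^2$. Hence $\|E_{k,l}z\|\le2$.

Except with probability $m^{-3s}$, we also have $\|P_{S'}G\|\le C\sqrt{s\log m}$ for every $S'$. Then
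\[\|P_{S'}WE_{k,l}z\|\le C\sqrt{s\log m/m}\le\frac1{4L}.\]
The failure probability for this $z$ is at most $m^{CL}e^{-cm/L^2}+m^{-3s}$. Take a union bound over $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. These have at most $(5m)^s$ points in total. This proves the first two bounds in (\ref{prod}). The third follows by splitting the coordinates into $\lceil m/s\rceil$ blocks and using Cauchy--Schwarz.

We may also assume that $\|W\|\le C$. Given the other weights, each coordinate of $B^TE_{L,l}$ is Gaussian with variance at most $16$. So we may assume that
\begin{equation}\label{sup}
\|B^TE_{L,l}\|_\infty\le m^{0.01}\qquad(l\le L).
\end{equation}

\paragraph{Step 4: the kernel at initialization.}
Fix $l\ge l'$, and put $U=E_{L,l}D_l$ and $U'=E'_{L,l'}D'_{l'}$. Both have norm at most $Cm^{0.01}$. Apply Hanson--Wright to $B$ and to $\xi$. It shows that $\frac2m\langle b_l,b'_{l'}\rangle$ and $\langle U\xi,U'\xi\rangle$ are both within $m^{-1/4}$ of $\frac2m\operatorname{tr}(U^TU')$.

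Set $v_l=e_\xi$ and $v_{k+1}=D_k\bar Wv_k$, so that $v_{L+1}=U\xi$. Define $v'_k$ in the same way, starting from $v'_{l'}=e_\xi$. Query both forward passes and then these vectors, with $\epsilon=m^{-1/4}$. As in Step 3, their norms are at most $2$.

The projections of $v_k$ and $v_k'$ on $\operatorname{span}(h_{k-1},h_{k-1}')$ have norm at most $m^{-1/4}$. For $e_\xi$ the projection is zero. In the other cases, condition on $W,A,M_0$. By (\ref{prod}), each coordinate of the projection in an orthonormal basis is then a centered Gaussian of variance at most $Cm^{-0.98}$.

The components orthogonal to this span give Gaussian variables independent of $I_{u_k,u_k'}(\zeta)$. Thus (\ref{master}) and (\ref{fw}) imply
\[|\langle v_{k+1},v'_{k+1}\rangle-\Sigma_k\langle v_k,v'_k\rangle|\lesssim m^{-1/8}\qquad(k\ge l).\]
The initial value $\langle v_l,v_l'\rangle$ is one if $l=l'$. If $l>l'$ it is zero, because $v'_l\in\R^m$. The case $l<l'$ is symmetric. Therefore
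\[\Big|\frac2m\langle b_l,b'_{l'}\rangle-\one\{l=l'\}\prod_{k=l}^L\Sigma_k\Big|\lesssim m^{-1/8}.\]
Together with (\ref{grad}) and (\ref{fw}), this gives
\begin{equation}\label{init}
\Big|\frac2{mL}\langle\nabla f(W,x),\nabla f(W,x')\rangle-H(x,x')\Big|\lesssim m^{-1/8}.
\end{equation}
The same argument for $(x,x)$ and $(x',x')$ shows that both gradients have norm $\lesssim\sqrt m$.

\paragraph{Step 5: perturbations.}
This step is deterministic. Let $\widetilde W=W+\Delta$ with $\|\Delta\|\le m^{-0.49}$.

First consider any diagonal matrices $\widetilde D_j=D_j+\delta_j$ with entries in $[0,1]$, where $\delta_j$ is supported on at most $m^{0.76}$ coordinates. Define $\widehat E_{k,l}$ like $E_{k,l}$, using $\widetilde D_j$ and $W$. Define $\widetilde E_{k,l}$ using $\widetilde D_j$ and $\widetilde W$. The difference $\widehat E_{k,l}-E_{k,l}$ is the sum, over $r\ge1$ and $l<j_1<\dots<j_r\le k$, of the terms
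\[E_{k,j_r}\delta_{j_r}WE_{j_r-1,j_{r-1}}\delta_{j_{r-1}}\cdots\delta_{j_1}WE_{j_1-1,l}.\]
By (\ref{prod}), such a term has norm at most $C(2L)^{1-r}m^{0.01}$. There are at most $L^r$ terms for each $r$. Hence $\|\widehat E_{k,l}\|\lesssim m^{0.01}$. By (\ref{sup}), $\|B^TE_{L,j}\delta_j\|\le m^{0.39}$, so the same expansion gives
\[\|B^T(\widehat E_{L,l}-E_{L,l})\|\lesssim m^{0.4}.\]
Expanding in $\Delta$ gives
\[\|\widetilde E_{k,l}-\widehat E_{k,l}\|\le\sum_{r\ge1}(L\|\Delta\|)^r\big(\max_{i,j}\|\widehat E_{i,j}\|\big)^{r+1}\lesssim m^{-0.47}.\]

Now let $\widetilde g_l,\widetilde h_l$ be the states of the network with matrix $\widetilde W$. Let $S_l$ be the set of coordinates where $\one\{\widetilde g_l>0\}\ne\one\{g_l>0\}$. We show by induction that $|S_l|\le m^{0.76}$.

Using difference quotients of $\phi$, write $\widetilde h_j-h_j=\widetilde D_j(\widetilde g_j-g_j)$, with $\widetilde D_j=D_j$ outside $S_j$. Then
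\[\widetilde h_{l-1}-h_{l-1}=\sum_{j=1}^{l-1}\widetilde E_{l-1,j}\widetilde D_j\Delta h_{j-1}.\]
By the induction hypothesis, this has norm $\lesssim m^{-0.48}$. Hence $\|\widetilde g_l-g_l\|\lesssim m^{-0.48}$ too. The implied constants depend only on the sparsity bound, so they do not grow along the induction. Every $i\in S_l$ satisfies $|g_{l,i}|\le|\widetilde g_{l,i}-g_{l,i}|$. By (\ref{small}),
\[|S_l|\le3m^{3/4}+m^{3/2}\|\widetilde g_l-g_l\|^2\le m^{0.76}.\]

We can now take $\widetilde D_j$ to be the actual activation patterns of the perturbed network. The bounds above and (\ref{sup}) give $\|\widetilde b_l-b_l\|\lesssim m^{0.4}$ and $\|b_l\|\le m^{0.51}$. By (\ref{grad}),
\[\|\nabla f(\widetilde W,x)-\nabla f(W,x)\|_F\lesssim m^{0.4}.\]
The same holds for $x'$. With (\ref{init}), the error in Theorem \ref{width} is $\lesssim m^{-0.1}$, and hence at most $m^{-0.05}$. \qed

\section{Generalization Properties: Proof of Theorem \ref{gen}}\label{app:gen}
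Use the parameter $\theta=\sqrt{mL/2}\,(W-W^0)$. Write $f_\theta(x)$ for the output and $\varphi_\theta(x)=\sqrt{2/(mL)}\,\nabla f(W,x)$ for its gradient in $\theta$. Algorithm 1 becomes
\begin{equation}\label{sgd}
\theta_i=\theta_{i-1}+\gamma p_iy_i\varphi_{\theta_{i-1}}(x_i),\qquad\gamma=\frac{\eta mL}2,
\end{equation}
where $p_i=-\ell'(y_if_{\theta_{i-1}}(x_i))\in(0,1)$. In this appendix $\gamma=1/2$.

Increments of $f_\theta(x)$ along a segment are integrals of $\varphi_\theta(x)$, despite the kinks of $\phi$. This is because $(\phi\circ g)'=\one\{g>0\}g'$ almost everywhere for every Lipschitz function $g$ of one variable.

Put $\epsilon=m^{-0.05}$. With probability at least $1-3\delta/4$, the following three statements hold.
\begin{enumerate}
\item[(i)] For all $i,j$ and $\|\theta\|,\|\theta'\|\le m^{0.01}$, we have $|\langle\varphi_\theta(x_i),\varphi_{\theta'}(x_j)\rangle-H(x_i,x_j)|\le\epsilon$. This is Theorem \ref{width} with a union bound. It implies $\|\varphi_\theta(x_i)\|^2\le2$ and $\|\varphi_\theta(x_i)-\varphi_{\theta'}(x_i)\|\le2\sqrt\epsilon$.
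\item[(ii)] $\max_i|f_0(x_i)|\le C\lambda$. Indeed, $\|h_L(x_i)\|\le2$ by Theorem \ref{width}, and $B$ is an independent Gaussian vector.
\item[(iii)] $\sum_i(1-y_iF^*(x_i))_+\le2n\nu+C\Cx^*\lambda$. This is the Chernoff bound, since $|F^*|\le\sqrt q\,\|F^*\|_\cH$.
\end{enumerate}

\paragraph{A comparator.}
Let $G^*$ minimize
\[\Phi(G)=\sum_i\ell\big(y_i(f_0(x_i)+G(x_i))\big)+\|G\|_\cH^2\]
over $\cH$, and let $\ell_i^*$ be its $i$-th loss. Take $b=\max_i|f_0(x_i)|+\log n$. The $i$-th loss of $bF^*$ is at most $1/n+b(1-y_iF^*(x_i))_+$. Hence
\[\Phi(G^*)\le R^2:=C\big(\lambda^2(\Cx^*)^2+\lambda n\nu\big).\]
The width assumption ensures that $4R\le m^{0.01}$.

By stationarity, $G^*=\sum_i\alpha_iH(x_i,\cdot)$. Since $|\ell'|\le\ell$, we have $|\alpha_i|\le\ell_i^*/2$, and so $\|\alpha\|_1\le R^2$. Put $\theta^*=\sum_i\alpha_i\varphi_0(x_i)$. By (i), $\|\theta^*\|^2\le R^2+\epsilon R^4\le2R^2$. For $\|\theta\|\le4R$, (i) also gives
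\begin{equation}\label{lin}
\big|f_\theta(x_i)+\langle\varphi_\theta(x_i),\theta^*-\theta\rangle-f_0(x_i)-G^*(x_i)\big|\le8R\sqrt\epsilon+\epsilon R^2\le\tfrac12.
\end{equation}

\paragraph{The cumulative loss.}
Let $\ell_i=\ell(y_if_{\theta_{i-1}}(x_i))$, and suppose that $\|\theta_{i-1}\|\le4R$. Convexity of $\ell$, the bound (\ref{lin}) and the inequality $\ell(z-\frac12)\le2\ell(z)$ give
\[\ell_i-p_iy_i\langle\varphi_{\theta_{i-1}}(x_i),\theta^*-\theta_{i-1}\rangle\le2\ell_i^*.\]
Since $p_i^2\le\ell_i$, the update (\ref{sgd}) yields
\[\|\theta_i-\theta^*\|^2\le\|\theta_{i-1}-\theta^*\|^2-\tfrac12\ell_i+2\ell_i^*.\]
Summing, we get $\|\theta_i-\theta^*\|^2+\frac12\sum_{j\le i}\ell_j\le4R^2$. So $\|\theta_i\|\le4R$, and the induction continues to $i=n$. In particular, $\sum_i\ell_i\le8R^2$.

\paragraph{The population error.}
Let $I_i=\one\{y_if_{\theta_{i-1}}(x_i)<0\}$, so that $I_i\le\ell_i/\log2$. Given the past, $I_i$ has mean $\err(W^{i-1})$. Therefore
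\[\exp\sum_{j\le i}\big((1-e^{-1})\err(W^{j-1})-I_j\big)\]
is a supermartingale. By Markov's inequality, except with probability $\delta/4$,
\[\sum_{i=1}^n\err(W^{i-1})\le2\sum_{i=1}^nI_i+2\log(4/\delta).\]
On (i)--(iii), the right side is at most $CR^2$. Shifting the index changes the left side by at most one. This proves (\ref{bound}). \qed

\section{Forward Correlation: Proof of Lemma \ref{forward}}\label{app:forward}
We first bound the Taylor coefficients of $\Sigma$ and $\Gamma$ at points near one.

\begin{lem}\label{taylor}
For $0<\mu\le2/3$ and $n\ge1$,
\[[w^n]\,\Sigma(1-\mu+\mu w)\ge c\mu^{1/2}n^{-3/2},\qquad[w^n]\,\Gamma(1-\mu+\mu w)\ge c\mu^{3/2}n^{-5/2}.\]
\end{lem}
\begin{proof}
Let $b=\mu/(2-\mu)\le1/2$. Then
\[
\frac d{dw}\Sigma(1-\mu+\mu w)=\frac{\sqrt b}{\pi\sqrt{(1-w)(1+bw)}}=\frac{\sqrt b}\pi\sum_{k\ge0}\binom{2k}k4^{-k}\big((1-b)w+bw^2\big)^k.
\]
Only indices $k\le n$ contribute to $w^n$. For these, $\binom{2k}k4^{-k}\ge c(n+1)^{-1/2}$.

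Consider a walk from zero whose steps are $1$ and $2$, with probabilities $1-b$ and $b$. The sum $\sum_k[w^n]((1-b)w+bw^2)^k$ is the probability that it visits $n$. The walk can miss $n$ only by a step of size two from $n-1$. So this probability is at least $1-b\ge1/2$.

Integrating once gives the claim for $\Sigma$. Integrating again gives the claim for $\Gamma$ when $n\ge2$. For $n=1$ the coefficient is $\mu\Sigma(1-\mu)\ge\mu/2$.
\end{proof}

\noindent{\bf Proof of (\ref{gates}).}
Since $\Gamma(\rho)\ge\rho$, we have $K_l\ge K_{l-1}+L^{-3}t_l$. Thus
\[K_l\ge1+L^{-3}\sum_{k\le l}t_k.\]
In particular, $K_l(0)\ge1$, $K_l\ge1-L^{-2}$ and $q_l-K_l\le2lL^{-3}$. Now $1-\rho_l^\tau\le q_{l-1}-K_{l-1}+2\tau^2$, which has mean at most $2L^{-2}$. By Jensen's inequality, $1-\Sigma_l\le\E_\tau\sqrt{(1-\rho_l^\tau)/2}\le1/L$. Finally, $(1-1/L)^L\ge1/4$.

\medskip\noindent{\bf Proof of (\ref{gap}).}
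By the chain rule,
\[\frac{\partial K_l}{\partial t_k}=\E_\tau[\tau^2\Sigma(\rho_k^\tau)]\prod_{i=k+1}^l\Sigma_i.\]
Since $K_{k-1}\ge3/4$ and $\tau\le1$, we have $\rho_k^\tau\ge-1/2$. So $\Sigma(\rho_k^\tau)\in[1/3,1]$, which gives the bounds on the derivative. Integrating from $t$ to $(1,\dots,1)$ gives the bounds on $q_l-K_l$.

\medskip\noindent{\bf Proof of (\ref{memory}).}
Recall that $J=L^2\tau^2$. Since $K_{l-1}(0)\ge1$ and $q_{l-1}\le q$,
\begin{equation}\label{rho}
\rho_l^\tau\succeq1-\mu+\mu\,\frac{Jt_l+L^2(K_{l-1}-K_{l-1}(0))}{J+1},\qquad\mu=\frac{J+1}{L^2(q+\tau^2)}.
\end{equation}
Here $\frac{4(J+1)}{9L^2}\le\mu\le\frac59$. Composition with $\Gamma$ or $\Sigma$ preserves $\succeq$ between series with nonnegative coefficients.

Keep only the value $\tau=1$ in the expectation that defines $K_k$. It has probability at least $L^{-3}/2$. For this value, $J/(J+1)=1/q$ and $\mu\ge4/9$. Lemma \ref{taylor} gives
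\[[t_k^b]K_k\ge cL^{-3}b^{-5/2}q^{-b}\qquad(b\ge1).\]
For $l>k$, expand (\ref{rec}) in powers of $K_{l-1}-K_{l-1}(0)$ and $t_l$. All coefficients are nonnegative, and the coefficient of $K_{l-1}-K_{l-1}(0)$ is $\Sigma_l(0)$. Hence
\[[t_k^b]K_l\ge\Sigma_l(0)\,[t_k^b]K_{l-1}.\]
By (\ref{gates}), the product of these multipliers is at least $1/4$. \qed

\section{Backward Correlation: Proof of Lemma \ref{backward}}
Let $Y=\frac cL\sum_{k<l}\kappa(t_k)$, with $c$ as in (\ref{memory}). Combining (\ref{memory}), (\ref{rho}) and Lemma \ref{taylor}, we obtain
\begin{equation}\label{expand}
\Sigma_l\succeq c\sum_{j=0}^{L^2}\PP(J=j)\frac{\sqrt{j+1}}L\sum_{n\ge1}n^{-3/2}\Big(\frac{jt_l+Y}{j+1}\Big)^n.
\end{equation}
Write $\kappa_a=q^{-|a|}\prod_{k:a_k>0}a_k^{-4}$. If $a$ is supported on $s$ positions, all before $l$, then $[t^a]Y^s=s!\,(c/L)^s\kappa_a$.

\medskip\noindent{\bf Case $l>l(a)$.} Keep the term $j=0$, $n=s$ of (\ref{expand}). Since $\PP(J=0)\ge1/2$,
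\[[t^a]\Sigma_l\ge\frac cL\,s^{-3/2}s!\Big(\frac cL\Big)^s\kappa_a.\]
The factor $cs^{-3/2}$ can be absorbed into $c^s$.

\medskip\noindent{\bf Case $l=l(a)$.} Let $b=a_l$, and let $a'$ be $a$ with this entry set to zero. Keep the term with
\[n=b+s-1,\qquad j=\min(\lceil b/s\rceil,L^2).\]
We have $\PP(J=j)\ge1/(4Lj^3)$, also when $j=L^2$. Therefore
\[
[t^a]\Sigma_l\ge\frac{c}{L^2j^{5/2}n^{3/2}}\Big(\frac j{j+1}\Big)^b\,\frac{\binom{b+s-1}{s-1}}{(j+1)^{s-1}}\,(s-1)!\Big(\frac cL\Big)^{s-1}\kappa_{a'}.
\]
We bound the factors in turn.
\begin{itemize}
\item Since $j\le b$ and $n\le bs$, we have $j^{5/2}n^{3/2}\le b^4s^{3/2}$.
\item If $j\ge b/s$, then $(j/(j+1))^b\ge e^{-s}$. Otherwise $j=L^2$, and this factor equals $q^{-b}$. In both cases it is at least $e^{-s}q^{-b}$.
\item We have $\binom{b+s-1}{s-1}=\prod_{i=1}^{s-1}(1+b/i)\ge(1+b/s)^{s-1}$ and $j+1\le2(1+b/s)$. So the ratio is at least $2^{1-s}$.
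\end{itemize}
Since $b^{-4}q^{-b}\kappa_{a'}=\kappa_a$, we get $[t^a]\Sigma_l\ge c^ss!\,L^{-s-1}\kappa_a$. \qed

\section{Complexity of Functions}\label{app:complexity}
{\bf Proof of Theorem \ref{coef}.}
We have $K_l(0)\ge1$, and any product of distinct factors $\Sigma_k(0)$ is at least $1/4$. So $H_0\ge1/4$.

Let $a\ne0$. The factor $\Sigma_l$ occurs in $l$ of the summands of (\ref{kernel}). Taking $t^a$ from this factor and constant terms from the others gives, under any scale law,
\begin{equation}\label{collect}
H_a\ge\frac1{4L}\sum_{l=1}^Ll\,[t^a]\Sigma_l.
\end{equation}
Now apply Lemma \ref{backward}, together with $\sum_{l\ge l(a)}l\ge L(L+1-l(a))/2$ and $s!\ge(s/e)^s$. This yields
\[H_a\ge\frac{L+1-l(a)}{8L}\Big(\frac{cs}{eL}\Big)^s\kappa_a\ge\frac1{\omega_a}\]
for $C_1\ge8e/c$. \qed

\medskip\noindent{\bf Proof of Proposition \ref{classes}.}
In (\ref{add}), every nonconstant term has $s(a)=1$. If the nonzero entry is $a_l=p$, then
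\[\|T_a\|_F\le\sum_r|c_{l,r,p}|,\qquad\omega_a=\frac{C_1L^2p^4q^p}{L+1-l}.\]
Also $|T_0|\le\sum_{l,r}|c_{l,r,0}|$. Sum over $p$ and $l$, using $\sum_l(L+1-l)^{-1}\le1+\log L$.

For (\ref{nvar}), split $\beta$ into blocks $\beta_l$ indexed by the positions. If $|a|=p\ge1$, then $T_a=c_pN^{-p/2}\binom pa\bigotimes_l\beta_l^{\otimes a_l}$, where $\binom pa$ is the multinomial coefficient. Only terms with $s=s(a)\le N_p$ occur. We have
\[N^{-p}\binom pa\le\Big(\frac sN\Big)^p\le\Big(\frac sN\Big)^s,\qquad\prod_{l:\,a_l>0}a_l\le\Big(\frac ps\Big)^s\le\Big(\frac{ep}{N_p}\Big)^{N_p}.\]
The last step uses that $(ep/s)^s$ increases in $s$ for $s\le p$. Therefore
\[\omega_a\|T_a\|_F^2\le L\Big(\frac{C_1L}N\Big)^{N_p}\Big(\frac{ep}{N_p}\Big)^{4N_p}q^pc_p^2\cdot\binom pa\prod_l\|\beta_l\|^{2a_l}.\]
The expression after the dot sums to $\|\beta\|^{2p}\le1$ over $|a|=p$. \qed

\section{Lower Bounds: Proof of Theorem \ref{lower}}\label{app:lower}
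In this appendix constants may depend on $r$, and $L$ is large.

\paragraph{The distribution.}
The first $L-N$ tokens all equal one vector $u$, uniform on the unit sphere of $\R^d$. The last $N$ tokens form a block $z$, independent of $u$ and uniform on a finite set $\cZ$. We denote this input by $(u,z)$. Its label is $y(z)$.
\begin{enumerate}
\item[(a)] Let $z=(\pm e_1,\dots,\pm e_1)$, and let $y(z)$ be the product of the signs. Take $\beta=[e_1,\dots,e_1]/\sqrt N$. The argument of $\psi$ in (\ref{nvar}) is the mean of the signs. It takes $N+1$ values and determines $y$, so we can let $\psi$ interpolate the labels.
\item[(b)] Let $z=\cos(j\pi/r)e_1+\sin(j\pi/r)e_2$ for $0\le j<2r$, and let $y(z)=(-1)^j$. Take $\beta=e_1$, and let $\psi$ be the Chebyshev polynomial of degree $r$.
\end{enumerate}
For a function $g$ on $\cZ$, put $\Lambda g=\E_z[y(z)g(z)]$. View $t^a$ as a function of the last block of one of the two inputs. In case (a), $\Lambda$ annihilates it unless it contains each of the last $N$ variables. In case (b), $\Lambda$ annihilates it if $a_L<r$, because it is then a trigonometric polynomial of degree below $r$.

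\begin{lem}\label{hard}
Write $H((u,z),(u',z'))=\sum_{j\ge0}\langle u,u'\rangle^jk_j(z,z')$. There is a number $\bar k\ge c$ such that, for all $z,z'\in\cZ$,
\[\sum_j|k_j(z,z')|\le2,\qquad|k_1(z,z')-\bar k|\le CL^{-2},\qquad|\Lambda k_0(z,\cdot)|\le C/d.\]
\end{lem}
\begin{proof}
The first bound follows from $\sum_aH_a\le q$.

Put $\bar k=\sum_{k\le L-N}[t_k]H$. We have $\Sigma'(\rho)\ge c(1-\rho)^{-1/2}$. So (\ref{gates}) and Jensen's inequality give $\E_\tau\Sigma'(\rho_l^\tau(0))\ge cL$ for $l\ge2$. With (\ref{gap}), it follows that $[t_k]\Sigma_l\ge cL^{-2}$ for $k<l$. Summing (\ref{collect}) over $k\le L/2$ gives $\bar k\ge c$.

For the other bounds, set $t_k=1/2$ for $k\le L-N$, and view $H$ as a series in the last $N$ variables. All coefficients are nonnegative, so it is enough to prove two claims about this series.
\begin{enumerate}
\item[(I)] The coefficients of the nonconstant monomials sum to $O(L^{-2})$.
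\item[(II)] The coefficients of the monomials not annihilated by $\Lambda$ sum to $O(L^{-r-1})$.
\end{enumerate}

Write one step of (\ref{rec}) as $K_l=\mathcal F_l(K_{l-1},t_l)$ and $\Sigma_l=\mathcal S_l(K_{l-1},t_l)$. For $l>L-N$, introduce a variable $w_l$ and replace $\mathcal F_l(K,t_l)$ by
\[\mathcal F_l(K,0)+w_l\big(\mathcal F_l(K,1)-\mathcal F_l(K,0)\big).\]
Do the same for $\mathcal S_l$. The resulting series $\widetilde H(w)$ has nonnegative coefficients, and it agrees with $H$ on $\{0,1\}^N$.

We evaluate it at $w_l=c_0L$ for a small constant $c_0$. For $0\le K\le q_{l-1}$, the bounds $1/2\le\Sigma\le1$ on $[0,1]$ give
\[\mathcal F_l(K,1)\le q_l-\tfrac12(q_{l-1}-K),\qquad0\le\mathcal F_l(K,1)-\mathcal F_l(K,0)\le L^{-3}.\]
So the gaps $\Delta_l=q_l-K_l$ of the modified recursion obey $\Delta_l\ge\Delta_{l-1}/2-c_0L^{-2}$. By (\ref{gap}), $\Delta_{L-N}\ge cL^{-2}$. If $c_0$ is small enough, all later gaps are therefore at least $cL^{-2}$.

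Consequently $\Sigma'\le CL$ at all the arguments that occur, and $\mathcal S_l(K,1)-\mathcal S_l(K,0)\le CL\cdot\E\tau^2=CL^{-2}$. The modified quantities thus satisfy $\Sigma_l\le1+C/L$ and $K_l\le q$. At $w=0$ they satisfy $\Sigma_l\ge1-1/L$ and $K_l\ge1$. Each summand of (\ref{kernel}) has at most $N+1$ modified factors. Hence
\[\widetilde H(c_0L,\dots,c_0L)-\widetilde H(0)\le C/L.\]
For $1\le j\le N$, the coefficients of $\widetilde H$ of total degree at least $j$ therefore sum to $O(L^{-j-1})$.

By inclusion--exclusion, the values on $\{0,1\}^N$ determine the sum of the coefficients of the monomials with any given support. These sums are thus the same for $H$ and $\widetilde H$. Taking $j=1$ proves (I). Taking $j=N$ proves (II) in case (a).

In case (b), the variable $t_L$ enters $H$ only through the factor
\[\Sigma_L=\Sigma\big((K_{L-1}+L^{-3}t_L)/q\big).\]
By (\ref{gap}), the argument is still below one at $t_L=c_0L$. So $H$ increases by at most $C/L$ between $t_L=0$ and $t_L=c_0L$. Its coefficients of degree at least $r$ therefore sum to $O(L^{-r-1})$, which is (II).
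\end{proof}

\paragraph{The trained network.}
Let $x_i=(u_i,z_i)$ be the training inputs, and let $P$ be the projection on the span of the $u_i$. Draw a fresh uniform vector $u$ and put $u^*=2Pu-u$. We test the network on the $3|\cZ|$ inputs
\[(v,z),\qquad v\in\{u,-u,u^*\},\quad z\in\cZ.\]
These inputs are independent of the initialization. Given the training data and the initialization, each of $u,-u,u^*$ is uniform on the sphere.

Apply Theorem \ref{width} to all pairs of training and test inputs. By the width assumption, this fails with probability at most $0.01$. In (\ref{sgd}) we have $\gamma\le\bar\eta L$. By induction, $\|\theta_i\|\le2\gamma n\le m^{0.01}$. Integrating along each SGD step, we find that every test input satisfies
\[f(W^n,x)=f_0(x)+\sum_i\alpha_iH(x_i,x)+O(L^{-2}),\qquad\alpha_i=\gamma p_iy_i,\]
because the error is at most $\gamma nm^{-0.05}$. The vector $\alpha$ does not depend on $u$.

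Fix $z_*\in\cZ$ and put
\begin{gather*}
M=\frac{\|\alpha\|}{\sqrt d}+\frac1L,\qquad\epsilon=\sqrt{\frac nd}+\frac1{\sqrt L},\qquad V(v)=\sum_i\alpha_i\langle u_i,v\rangle,\\
g(z)=\sum_i\alpha_ik_0(z_i,z),\qquad\Psi(v)=f_0(v,z_*)+\bar kV(v).
\end{gather*}
Then $\|\alpha\|_1/d\le\epsilon M$ and $L^{-3/2}\le\epsilon M$. By the hypotheses on $n$ and $L$, we can make $\epsilon$ as small a constant as we wish.

\paragraph{Typical behavior at the test inputs.}
We list a bounded number of estimates. For small $\epsilon$, each holds with probability as close to one as we like, at the cost of constants that do not depend on $\epsilon$. Choose the constants so that all of them, and the event above, hold together with probability at least $1/2$.
\begin{itemize}
\item The singular values of $[u_1,\dots,u_n]$ lie in $[1/2,2]$. Also $\langle u,u^*\rangle=2\|Pu\|^2-1\le0$, since $\E\|Pu\|^2\le n/d$.
\item $|V(u)|\ge c\|\alpha\|/\sqrt d$, since $\|\sum_i\alpha_iu_i\|\ge\|\alpha\|/2$ and $u$ is uniform.
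\item For each $v$ we have $\sum_i|\alpha_i|\langle u_i,v\rangle^2\le C\epsilon M$, since the conditional mean of this sum is $\|\alpha\|_1/d$.
\item For each $v,z$ we have $|\sum_i\alpha_i(k_1(z_i,z)-\bar k)\langle u_i,v\rangle|\le CL^{-2}M$. This follows from Lemma \ref{hard} by computing the conditional second moment.
\item For each $v,z$,
\begin{gather*}
|f_0(v,z)-f_0(v,z_*)|\le CL^{-3/2},\\
|f_0(u,z_*)-f_0(-u,z_*)|\le C/L,\qquad|f_0(u,z_*)-f_0(u^*,z_*)|\ge c/L.
\end{gather*}
Indeed, given everything except $B$, a difference $f_0(x)-f_0(x')$ is a centered Gaussian. Its variance is $\|h_L(x)-h_L(x')\|^2=2(q-K_L)+O(m^{-0.05})$. By (\ref{gap}), the three variances are $O(L^{-3})$, $O(L^{-2})$ and $\Omega(L^{-2})$.
\end{itemize}
Together with Lemma \ref{hard}, these estimates give
\begin{equation}\label{split}
f(W^n,(v,z))=g(z)+\Psi(v)+O(\epsilon M),\qquad|\Lambda g|\le C\|\alpha\|_1/d\le C\epsilon M.
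\end{equation}
Since $V(u^*)=V(u)$ and $V(-u)=-V(u)$, they also give
\[|\Psi(u)-\Psi(u^*)|\ge\frac cL,\qquad|\Psi(u)-\Psi(-u)|\ge\frac{c\|\alpha\|}{\sqrt d}-\frac CL.\]
Hence two of the three values of $\Psi$ differ by at least $cM$.

\paragraph{Conclusion.}
Suppose that none of the test inputs is misclassified. Then $\Lambda f(W^n,(v,\cdot))$ is the average of $|f(W^n,(v,z))|$ over $z\in\cZ$. Since $\Lambda$ annihilates constants, (\ref{split}) bounds this average by $C\epsilon M$. As $|\cZ|$ is bounded, $|f(W^n,(v,z_*))|\le C\epsilon M$ for all three $v$. By (\ref{split}) again, the three values of $\Psi$ are within $C\epsilon M$ of each other. For small $\epsilon$ this is a contradiction.

So with probability at least $1/2$, some test input is misclassified. The expected number of misclassified test inputs equals $3|\cZ|\,\E\,\err(W^n)$. Therefore $\E\,\err(W^n)\ge1/(6|\cZ|)$. \qed

\end{document}
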